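# The width of zero-error dissimilarity based classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Duin and Pękalska separate two classes with a gap $\delta$ by a finite sum of terms $\pm\exp(-D/s)$. Their width $s$ is so small that the sum imitates the nearest neighbour rule. We ask how large $s$ may be. For every analytic, non-degenerate dissimilarity measure $D$, a width of order $\delta^{3/4}$ still allows a zero error. The exponent $3/4$ is optimal if the objects have at least two parameters and $D$ is asymmetric in third order, like the Kullback–Leibler and $\chi^2$ divergences. For a Bregman divergence, one fixed width serves all pairs of classes exactly when there is a single parameter or the divergence is a squared Mahalanobis distance.

## 1 Introduction

Let two classes A and B be such that all dissimilarities between them exceed $\delta$. Duin and Pękalska [1, theorem 6.2] classify them without error by the sign of

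$$f(y)=\sum_{p\in P_A}e^{-D(p,y)/s}-\sum_{p\in P_B}e^{-D(p,y)/s},\tag{1}$$

in which $P_A$ and $P_B$ are finite sets of prototypes from the two classes. The measure $D$ may be non-metric and asymmetric. The width $s$ is chosen such that the nearest prototype dominates. For smooth measures this gives a width of order $\delta/\log(1/\delta)$. We reverse the order of the choices: the width is given first, and we ask whether suitable prototypes exist.

Earlier work on the width is mainly about positive definiteness. For symmetric $D$, the kernel $e^{-D/s}$ is positive definite at all widths exactly when $D$ is a squared Hilbert space distance [2]. This excludes squared geodesic distances on curved manifolds [3]. On a fixed finite set, a small enough width restores definiteness [4].

The closest asymmetric results known to us come from spline theory. Up to scaling, the Bernstein collocation matrix of degree $d$ on a triangle is the matrix $e^{-D/s}$ of the Kullback–Leibler divergence on a grid, with $s=1/d$. Schumaker conjectured that its principal minors are positive. This holds for $d\le17$ [5], and was recently refuted by examples with $d=41$ [6] and $d=24$ [7]. Lemma 3.2 below turns such minors into classes that (1) cannot separate. These examples concern one measure at particular widths. We treat general measures and determine the order of the gap at which failure begins.

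First, we prove that a gap of order $s^{4/3}$ is sufficient, whatever the shape of the classes (theorem 4.1).

Second, we prove that a gap of this order is necessary for every measure with a third order asymmetry in two or more parameters (theorem 6.1).

The critical width is thereby of order $\delta^{3/4}$. For Bregman divergences we also decide, at every width, whether all pairs of classes can be separated (theorem 6.2).

## 2 Intuition

Near the diagonal a smooth measure is quadratic, so $e^{-D/s}$ resembles a Gaussian. A gap $\delta$ corresponds to a distance $h\approx\sqrt\delta$ between parameters. A sum of Gaussians can change sign on the scale $h$ even if $h\ll\sqrt s$. It does so by cancellations that involve prototypes up to a distance $s/h$.

At that distance the cubic term of $D/s$ has size $s^2/h^3$. It is harmless as long as $s\ll h^{3/2}\approx\delta^{3/4}$.

Beyond this point the antisymmetric cubic term rotates small eigenvalues of the suitably weighted kernel in the complex plane. The rotation is an average over an oscillation in parameter space. With one parameter this average vanishes. With two parameters, oscillating in the ratio $1:2$, it does not. A sufficient rotation forces a negative principal minor, and thereby a pair of inseparable classes.

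## 3 Conditions

Objects are identified with their parameters.

**Condition 3.1** The set of objects $X\subset\mathbb R^n$ is compact and convex, with non-empty interior.

**Condition 3.2** For an open set $\Omega\supset X$, the measure $D$ is continuous and non-negative on $\Omega\times\Omega$, and vanishes exactly on the diagonal.

**Condition 3.3** $D$ is real analytic near the diagonal, and the matrix $g(m)$ in

$$D(m+t/2,\,m-t/2)=\tfrac12t^Tg(m)t+Q_m(t)+O(|t|^4)$$

is positive definite. Here $Q_m$ is a cubic form.

Up to a factor, $Q$ is the Amari–Chentsov tensor of $D$ [8]. We write $c,C$ for positive constants that may change between formulas and depend only on $D$ and $X$. By compactness,

$$c|x-y|^2\le D(x,y)\le C|x-y|^2\qquad(x,y\in X).\tag{2}$$

**Definition 3.1** Non-empty sets $A,B\subset X$ are *classes with gap* $\delta>0$ if $D(x,y)>\delta$ and $D(y,x)>\delta$ for all $x\in A$, $y\in B$. They are *separable at width* $s$ if there are finite lists $P_A$ in A and $P_B$ in B for which (1) is positive on A and negative on B. Prototypes may be repeated.

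Put $K(x,y)=e^{-D(x,y)/s}$. The next two lemmas adapt the classical relation between principal minors and sign reversal [9]. They do not need condition 3.3.

**Lemma 3.1** Suppose that $\iint K\,d\nu\,d\nu>0$ for every non-zero signed measure $\nu$ on $\bar A\cup\bar B$ that is non-negative on $\bar A$ and non-positive on $\bar B$. Then A and B are separable at width $s$.

Proof: The closures are disjoint. Let $\sigma=1$ on $\bar A$ and $\sigma=-1$ on $\bar B$, and consider the functions $f_p(y)=\sigma(p)\sigma(y)K(p,y)$ on $\bar A\cup\bar B$. If no convex combination of them is strictly positive, the Hahn–Banach theorem gives a probability measure $\mu$ with $\int f_p\,d\mu\le0$ for all $p$. Integration over $p$ contradicts the assumption for $\nu=\sigma\mu$.

So some finite convex combination is strictly positive. By compactness it remains so if the prototypes are moved slightly into A and B and the weights are made rational. Clearing denominators gives (1). q.e.d.

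**Lemma 3.2** Let $x_1,\dots,x_m$ be interior points of $X$ with $\det(K(x_i,x_j))<0$ and $D(x_i,x_j)>\delta$ for $i\ne j$. Then there are classes with gap $\delta$, both finite unions of balls, such that every function (1) with at least one prototype has the wrong sign on an entire ball.

Proof: The matrix has a negative eigenvalue with a real eigenvector $v$. Discard the points with $v_i=0$. Both signs occur in $v$, as $K>0$. By continuity there are small balls around the remaining points such that

$$v_i\sum_jK(p,y_j)v_j<0$$

whenever $p$ is in ball $i$ and each $y_j$ is in ball $j$. Let A consist of the balls with $v_i>0$ and B of the others. For small radii they have gap $\delta$.

Summation over the prototypes gives $\sum_jv_jf(y_j)<0$ for every choice of the $y_j$. This would be impossible if each ball contained a point with $v_jf(y_j)\ge0$. q.e.d.

## 4 The existence of a zero-error classifier of given width

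Conditions 3.1–3.3 are assumed. Fix a compact neighbourhood $Z\subset\Omega$ of $X$, and scale the parameters such that $g\ge I$ on $Z$.

**Definition 4.1** A quantity is *negligible* if it is uniformly $O(\exp(-cs^{-1/3}))$ as $s\to0$. The *window* at $z$ is $w_z(x)=\exp(-|x-z|^2/2s)$.

A negligible quantity remains negligible after multiplication by a power of $s$. We first write $K$ as a superposition of windowed waves whose coefficients have a positive real part. This is the idea of anti-Wick quantisation [10].

**Lemma 4.1** There is a constant $b>0$ such that, for small $s$ and all $x,y\in X$,

$$K(x,y)=\int_Z\int_{|\xi|\le bs^{-2/3}}a(z,\xi)\,w_z(x)w_z(y)\,e^{i\xi\cdot(x-y)}\,d\xi\,dz+\text{negligible},$$

where $\operatorname{Re}a(z,\xi)\ge c\,e^{-s|\xi|^2}$.

Proof:

1. Put $r=\eta s^{1/3}$, $H_z=g(z)-I/2$ and
$$k(m,t)=\exp\big(-D(m+t/2,m-t/2)/s+t^Tt/4s\big).$$
This function is holomorphic on a fixed complex neighbourhood of $Z\times\{0\}$. For $z\in Z$ and complex $m,t$ with $|m-z|,|t|\le3r$, its exponent is $-t^TH_zt/2s+O(\eta^3)$. Fix $\eta$ so small that in this range
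$$k(m,t)=e^{-t^TH_zt/2s}(1+\epsilon),\qquad|\epsilon|\le1/8.$$

2. Let $\gamma(v)=(\pi s)^{-n/2}e^{-|v|^2/s}$. Its mass outside $|v|\le r$ is negligible. So for small $s$ and complex $|t|\le3r$,
$$k_z(t):=\int_{|v|\le r}k(z+iv,t)\gamma(v)\,dv=e^{-t^TH_zt/2s}(1+\epsilon_z(t)),\qquad|\epsilon_z|\le1/4.\tag{3}$$

3. Let $m=(x+y)/2$ and $t=x-y$, with $|t|\le2r$. The density $\gamma(z-m)\gamma(v)$ of $z+iv$ is radial around $m$ in $\mathbb C^n$. Apply the mean value property of $k(\cdot,t)$ on the ball of radius $r$. The mass outside this ball is negligible, and $|k|\le2$ on the domain of integration. Hence
$$\int_Z\gamma(z-m)k_z(t)\,dz=k(m,t)+\text{negligible}.$$

4. Let $\chi(t)=\chi_0(t/r)$, where $0\le\chi_0\le1$ is smooth, equals 1 for $|t|\le1$ and vanishes for $|t|\ge2$. By (2), $(1-\chi(t))K(x,y)$ is negligible. As $e^{-|t|^2/4s}\gamma(z-m)=(\pi s)^{-n/2}w_z(x)w_z(y)$, we have on all of $X\times X$
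$$K(x,y)=(\pi s)^{-n/2}\int_Zw_z(x)w_z(y)\chi(t)k_z(t)\,dz+\text{negligible}.$$
Define
$$a(z,\xi)=(\pi s)^{-n/2}(2\pi)^{-n}\int\chi(t)G(t)\,dt,\qquad G(t)=k_z(t)e^{-i\xi\cdot t}.$$
Fourier inversion gives the representation, with $\xi$ ranging over $\mathbb R^n$.

5. For real $|v|\le r$ and $0\le\lambda\le1$, partial integration and (3) give
$$\frac d{d\lambda}\int\chi(t)G(t+i\lambda v)\,dt=-i\int(v\cdot\nabla\chi)(t)\,G(t+i\lambda v)\,dt,$$
$$|G(t+i\lambda v)|\le2\exp\big(-|t|^2/4s+\lambda^2v^TH_zv/2s+\lambda\,\xi\cdot v\big).$$
Suppose that $v^TH_zv/s\le-\xi\cdot v$. As $\nabla\chi$ vanishes for $|t|<r$, replacing $G(t)$ by $G(t+iv)$ then changes $\int\chi G$ by $O(e^{-r^2/4s})$.

6. For $|\xi|\le r/4s$ take $v=-sH_z^{-1}\xi$. Then
$$G(t+iv)=\exp\big(-t^TH_zt/2s-s\,\xi^TH_z^{-1}\xi/2\big)(1+\epsilon_z(t+iv)).$$
As $H_z^{-1}\le2I$, the shifted integral has real part at least $cs^{n/2}e^{-s|\xi|^2}$. This dominates the error of step 5, since $s|\xi|^2\le r^2/16s$. The bound on $\operatorname{Re}a$ follows, with $b=\eta/4$.

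7. For $|\xi|>r/4s$ take $v=-r\xi/(4\Lambda|\xi|)$, where $\Lambda\ge1$ bounds all $\|H_z\|$. Step 5 gives $|G(t+iv)|\le2e^{-r^2/(32\Lambda s)}$, so $a$ is negligible. Cauchy's estimates at radius $\sqrt s$ bound each derivative of $\chi k_z$ by a power of $1/s$. So also $|a|\le s^{-C}|\xi|^{-2n-2}$. The geometric mean of these two bounds has a negligible integral over $|\xi|>r/4s$. q.e.d.

Next we show that a measure with a gap between its two signs is visible at low frequencies. The use of a Dirichlet eigenfunction is borrowed from proofs of Ingham's inequality [11]. We write $\|\mu\|$ for the total variation.

**Lemma 4.2** Let the positive and negative parts $\mu_\pm$ of a measure $\mu$ on $X$ have supports more than $h$ apart, with $0<h\le1$. Then, for a constant $C_n$ depending only on $n$,

$$\int_{|\xi|\le C_n/h}|\hat\mu(\xi)|^2d\xi\ge c\|\mu\|^2.$$

Proof: Let $u\ge0$ be the first Dirichlet eigenfunction of the ball of radius $h/2$, extended by zero, with $\int u=1$. Write its eigenvalue as $\lambda=C_n^2/2h^2$. As a distribution, $-\nabla^2u\le\lambda u$. The non-negative Lipschitz functions $u_\pm=u*\mu_\pm$ inherit this inequality, so $\|\nabla u_\pm\|_2^2\le\lambda\|u_\pm\|_2^2$.

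Their supports are disjoint. Hence the last inequality also holds for $u*\mu$, and $\|u*\mu\|_1=\|\mu\|$. By Plancherel's theorem at least half of $\int|\hat u\hat\mu|^2$ comes from $|\xi|^2\le2\lambda$. Finally $|\hat u|\le1$, and $\|u*\mu\|_2\ge c\|u*\mu\|_1$ because the support is bounded. q.e.d.

**Theorem 4.1** There are $C_1,s_1>0$ such that, for $0<s\le s_1$, all classes with gap $C_1s^{4/3}$ are separable at width $s$.

Proof: Let the error in lemma 4.1 be $O(\exp(-c_0s^{-1/3}))$. Fix $0<\varepsilon\le b$ with $\varepsilon^2<c_0$, and put $h=C_ns^{2/3}/\varepsilon$. By (2) the classes are more than $h$ apart if $C_1$ is large.

Take $\nu$ as in lemma 3.1, with $\|\nu\|=1$. Integrate the representation of lemma 4.1 and take real parts. All frequencies contribute non-negatively, so we may keep just those with $|\xi|\le\varepsilon s^{-2/3}$. Lemma 4.2, applied to $w_z\nu$, gives

$$\iint K\,d\nu\,d\nu\ge c\,e^{-\varepsilon^2s^{-1/3}}\int_Z\|w_z\nu\|^2dz-Ce^{-c_0s^{-1/3}}.$$

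As $\int_Z\|w_z\nu\|\,dz\ge cs^{n/2}$, the integral on the right is at least $cs^n$. So the right side is positive for small $s$, and lemma 3.1 applies. q.e.d.

## 5 Remarks

Theorem 4.1 does not state that $K$ is positive definite. Positivity is only needed, and only proved, for measures that respect the gap.

The function found in lemma 3.1 has a positive margin, so its prototypes may be perturbed. If the classes have no isolated objects, as is assumed in [1], repeated prototypes can be replaced by distinct ones. Then (1) has exactly the form used in [1].

Some further condition is needed for a converse. If $D$ is a positive definite quadratic form in $x-y$, then $K$ has a positive Fourier transform, and lemma 3.1 applies at every width and every gap.

The relevant quantity is $Q$. For a Bregman divergence

$$D(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y)\tag{4}$$

we have $Q_m(t)=-\varphi'''(m)[t,t,t]/12$, which vanishes identically only for quadratic $\varphi$. For a divergence $\sum_iy_i\,\omega(x_i/y_i)$ between positive probability vectors,

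$$Q_m(t)=\tfrac1{12}\big(3\omega''(1)+2\omega'''(1)\big)\sum_it_i^3/m_i^2.$$

With three or more bins this is non-zero for the Kullback–Leibler and $\chi^2$ divergences, in either order of their arguments.

## 6 The largest width of the decision function

Two conditions are added.

**Condition 6.1** The number of parameters is $n\ge2$.

**Condition 6.2** $Q_z\ne0$ at some interior point $z$ of $X$.

A negative minor will be detected by a trace. For a matrix or trace class operator $L$ with $I+L$ invertible, put $\tau(L)=\operatorname{tr}L(I+L)^{-2}$.

**Lemma 6.1** If a real matrix $L$ has no negative principal minor, then $\tau(L)\ge0$.

Proof: The polynomial $\det(I+\lambda L)$ has non-negative coefficients. So $\log\det(I+e^tL)$ is convex in $t$. Its second derivative at 0 is $\tau(L)$. q.e.d.

We now construct an operator for which this trace is negative. Let $0<q<1/16$ and let $N$ be a large integer.

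**Definition 6.1** Let $\psi_k$, $k=(k_1,k_2)$, be the orthonormal Hermite functions on $\mathbb R^2$. The *level* of $\psi_k$ is $\ell(k)=k_1+2k_2$. Fix a Lipschitz function $\chi$ that equals 1 on $[0,4]$ and 0 on $[5,\infty)$. For $j=1,2$ and unit vectors $e_j$, define

$$\Delta\psi_k=q^{\ell(k)-N-1/2}\psi_k,\qquad a_j\psi_k=\sqrt{k_j/N}\;\chi(\ell(k)/N)\,\psi_{k-e_j},\qquad S=(a_1^*)^2a_2.$$

The operators $a_j,a_j^*$ are weighted shifts. Their weights show that they are bounded uniformly in $N$, that all their commutators have norm $O(1/N)$, and that

$$\Delta a_j=q^{-j}a_j\Delta,\qquad\Delta a_j^*=q^ja_j^*\Delta.\tag{5}$$

For either sign, $\Phi=\exp(\pm6\sqrt2\,(S-S^*))$ is orthogonal and preserves each level.

**Lemma 6.2** For a sufficiently small absolute constant $q$ the following holds. If $\|E-\Phi\|\to0$ as $N\to\infty$, then for large $N$ the inverse of $I+E\Delta$ is uniformly bounded, and $\tau(E\Delta)\le-cN$.

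Proof:

1. Let $\ell$ be $N$ or $N+1$. Level $\ell$ has dimension $\lfloor\ell/2\rfloor+1$. On this level $S$ is a shift with weights $(1-t)\sqrt{t/2}+o(1)$, where $t=2k_2/N$. Odd powers of $S-S^*$ have trace zero. Counting closed walks gives
$$\frac2N\operatorname{tr}_\ell(S-S^*)^{2j}\to(-1)^j\binom{2j}j\int_0^1(1-t)^{2j}(t/2)^j\,dt.$$
Summation of the exponential series yields
$$\frac2N\operatorname{tr}_\ell\Phi\to\beta:=\sum_{j\ge0}\frac{(-36)^j(2j)!}{j!\,(3j+1)!}.$$
The terms alternate, and decrease in size from $j=2$ on. Therefore
$$\beta<1-3+\frac{108}{35}-\frac{54}{35}+\frac{324}{715}=-\frac4{1001}.$$

2. The function $\lambda/(1+\lambda)^2$ is invariant under $\lambda\mapsto1/\lambda$ and equals $\lambda+O(|\lambda|^2)$ for $|\lambda|\le1/4$. Moreover $\operatorname{tr}_\ell\Phi^{-1}=\operatorname{tr}_\ell\Phi$. So the levels $N$ and $N+1$ each contribute $\sqrt q\operatorname{tr}_\ell\Phi+O(qN)$ to $\tau(\Phi\Delta)$. All other levels together contribute $O(q^{3/2}N)$. Hence
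$$\tau(\Phi\Delta)=N\big(\beta\sqrt q+O(q)+o(1)\big),$$
with an absolute constant in $O(q)$. Fix $q$ so small that the first term dominates.

3. Put $\Pi=\Delta(I+\Delta)^{-1}$, $R_1=I+(E-I)\Pi$ and $R_2=I+\Pi(E-I)$. For $E=\Phi$ both are normal, with eigenvalues of modulus at least $(1-\sqrt q)/(1+\sqrt q)$. So their inverses are uniformly bounded for $E$ near $\Phi$. From $I+E\Delta=R_1(I+\Delta)$ and $R_2\Pi=\Pi R_1$ we obtain
$$(I+E\Delta)^{-1}=(I-\Pi)R_1^{-1},\qquad\tau(E\Delta)=\operatorname{tr}\big(ER_2^{-1}\,\Pi(I-\Pi)\,R_1^{-1}\big).$$
The trace norm of $\Pi(I-\Pi)$ is $O(N)$. Consequently $\tau(E\Delta)=\tau(\Phi\Delta)+o(N)$. q.e.d.

This $q$ is now fixed. The next proof reduces a weighted matrix of $K$ to the operator of lemma 6.2. Its fourth step is a version of the averaging method for eigenvalue clusters [12, 13].

**Theorem 6.1** Under conditions 3.1–3.3, 6.1 and 6.2 there are $c_2,s_2>0$ such that, for every $0<s\le s_2$, some classes with gap $c_2s^{4/3}$ are not separable at width $s$. They consist of $O(s^{-2/3})$ balls, and every choice of prototypes misclassifies one of these balls entirely.

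Proof: All limits are for $s\to0$.

1. *Coordinates.* There are $g(z)$-orthonormal vectors $d_1,d_2$ for which the coefficient of $t_1^2t_2$ in $Q_z(t_1d_1+t_2d_2)$ is non-zero. Otherwise $Q_z$ would have derivative zero along the unit sphere, which is connected. It would then be constant on the sphere and odd, hence zero.

   Let $x\in\mathbb R^2$ denote the object $z+\sqrt s\,(\sigma_1x_1d_1+\sigma_2x_2d_2)$, where $\sigma_j^2=2q^j/(1-q^{2j})$. Then
$$D(x,y)/s=D_2(x,y)+\sqrt s\,D_3(x,y)+O\big(s(|x|+|y|)^4\big),\qquad D_2=\sum_{j=1}^2\frac{q^j(x_j-y_j)^2}{1-q^{2j}}.$$
This also holds for complex $x,y$ of size at most $c/\sqrt s$. The real homogeneous cubic $D_3$ does not depend on $s$. Its antisymmetric part is a cubic in $x-y$ in which $(x_1-y_1)^2(x_2-y_2)$ has a non-zero coefficient.

2. *The resonant part.* Give commuting variables $\zeta_j$ and $\zeta_j^*$ the weights $-j$ and $j$. In a homogeneous cubic in $(u,v)$ substitute
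$$u_j=(\zeta_j+\zeta_j^*)/\sqrt2,\qquad v_j=(q^{-j}\zeta_j+q^j\zeta_j^*)/\sqrt2.\tag{6}$$
The part of weight zero is a combination of $m_+=(\zeta_1^*)^2\zeta_2$ and $m_-=\zeta_1^2\zeta_2^*$.

   The substitution $\zeta_j\mapsto q^j\zeta_j^*$, $\zeta_j^*\mapsto q^{-j}\zeta_j$ exchanges $u$ with $v$ and $m_+$ with $m_-$. So symmetric cubics give multiples of $m_++m_-$, and antisymmetric cubics give multiples of $m_+-m_-$. In particular, $u_1^2u_2+v_1^2v_2$ gives $(m_++m_-)/\sqrt2$. Of the cubic monomials in $u-v$ only $(u_1-v_1)^2(u_2-v_2)$ contributes, and its coefficient of $m_+$ is $(1-q)^2(1-q^{-2})/\sqrt8\ne0$.

   We can therefore choose real constants $\kappa$ and $\theta>0$ such that
$$P(u,v)=-\theta D_3(u,v)+\kappa(u_1^2u_2+v_1^2v_2)$$
has weight zero part $\pm6\sqrt2\,(m_+-m_-)$.

3. *The matrix.* Put $N=\lfloor(\theta^2/s)^{1/3}\rfloor$, $u=x/\sqrt N$, $v=y/\sqrt N$ and
$$F(u,v)=K(x,y)\exp\big(D_2(x,y)+\kappa(u_1^2u_2+v_1^2v_2)\big).$$
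We have $\sqrt s\,N^{3/2}\to\theta$ and $sN^2\to0$. So on every fixed polydisc in $\mathbb C^4$, the function $F$ is holomorphic for small $s$ and tends uniformly to $e^P$. Its Taylor coefficients $F_{\alpha\alpha'}$ thereby converge, and for every fixed $\rho$
$$\sum|F_{\alpha\alpha'}|\,\rho^{|\alpha|+|\alpha'|}=O(1).\tag{7}$$
By Mehler's formula [10] the kernel of $\Delta$ is
$$\Delta(x,y)=c_q\,q^{-N}\exp\Big(-D_2(x,y)-\sum_{j=1}^2\frac{1-q^j}{2(1+q^j)}(x_j^2+y_j^2)\Big),\qquad c_q>0.$$
Let $\Gamma$ be the set of points of $(\eta/\sqrt N)\mathbb Z^2$ with $|x|\le R\sqrt N$. The constants $\eta$ and $R$ are chosen in step 6. Define
$$L(x,y)=(\eta^2/N)\,\Delta(x,y)\,F(x/\sqrt N,y/\sqrt N)\qquad(x,y\in\Gamma).$$
This is the matrix of $K$ on $\Gamma$, with its rows and columns multiplied by positive numbers. It has $O(N^2)$ rows.

4. *Averaging.* Let $U_j,V_j$ be the operators obtained from (6) by writing $a_j,a_j^*$ for $\zeta_j,\zeta_j^*$. By (5), $\Delta U_j=V_j\Delta$. Hence
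$$M:=\sum_{|\alpha|+|\alpha'|\le N}F_{\alpha\alpha'}U^\alpha\Delta U^{\alpha'}=E_0\Delta,\qquad E_0=\sum_{|\alpha|+|\alpha'|\le N}F_{\alpha\alpha'}U^\alpha V^{\alpha'}.$$
Let $P_w$ be the part of $P$ of weight $w$, turned into an operator with a fixed order of the factors. The order is chosen such that $e^{P_0}=\Phi$. Put
$$Y=\sum_{w\ne0}\frac{P_w}{1-q^w},\qquad Y'=\sum_{w\ne0}\frac{q^wP_w}{1-q^w}.$$
These operators are uniformly bounded, and $\Delta Y=Y'\Delta$. So $e^{-Y}Me^Y=E\Delta$, with $E=e^{-Y}E_0e^{Y'}$.

   Reordering a product of a fixed number of factors $a_j,a_j^*$ changes it by $O(1/N)$. The tails of the exponential series are uniformly small, and by (7) so is the tail of $E_0$. Therefore, in operator norm,
$$E_0=\exp\Big(\sum_wP_w\Big)+o(1),\qquad E=\exp\Big(-Y+\sum_wP_w+Y'\Big)+o(1)=\Phi+o(1).$$
Lemma 6.2 gives
$$\|(I+M)^{-1}\|=O(1),\qquad\tau(M)\le-cN.\tag{8}$$
Since $\tau(M)=\operatorname{tr}(G-G^2)$ for $G=(I+M)^{-1}$, both properties survive any perturbation of trace norm $o(1)$.

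5. *Truncation.* Let $\Delta_0$ be the part of $\Delta$ on the levels up to $2N$. Define $M_0$ by the same sum as $M$, with $\Delta_0$ for $\Delta$. By (7), $\|M_0\|=O(q^{-N})$ and $M-M_0$ has trace norm $O(Nq^N)$. So $M_0$ satisfies (8).

   A product of at most $N$ factors $U_j$ takes the levels up to $2N$ to levels up to $4N$, where $\chi=1$. Each factor thus acts as multiplication by $x_j/\sqrt N$. So $M_0$ is a matrix on the levels up to $4N$, and its kernel is $\Delta_0(x,y)F_0(u,v)$. Here $F_0$ is the Taylor polynomial of $F$ of degree $N$.

6. *Sampling.* Mehler's formula with parameter $1/4$ in each variable, taken on the diagonal, gives
$$|\psi_k(x)|\le2^{\ell(k)}e^{-|x|^2/4}.\tag{9}$$
The $\psi_k$ are eigenfunctions of the Fourier transform. So by convolution the transform of $\psi_k\psi_{k'}$ is $O(2^{\ell(k)+\ell(k')}e^{-|\xi|^2/8})$.

   Let $\Psi$ be the matrix with entries $(\eta/\sqrt N)\psi_k(x)$, for $x\in\Gamma$ and $\ell(k)\le4N$. Apply Poisson summation, and use (9) for the lattice points outside $\Gamma$. The entries of $\Psi^T\Psi-I$ are then seen to be
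$$O\big(2^{8N}(e^{-\pi^2N/2\eta^2}+e^{-R^2N/4})\big).$$
Fix $\eta$ small and $R$ large, such that this is $O(q^{2N})$. Then $\Psi$ is within $O(N^2q^{2N})$ of the isometry $J=\Psi(\Psi^T\Psi)^{-1/2}$.

   On $\Gamma\times\Gamma$ we have $F_0=O(1)$ and $F-F_0=O(q^{2N})$ by (7). Also $\Delta(x,y)=O(q^{-N})$, and $\Delta(x,y)-\Delta_0(x,y)=O(N(16q)^N)$ by (9). So the entries of $L-\Psi M_0\Psi^T$ are exponentially small in $N$. As all dimensions are $O(N^2)$, the matrix $L-JM_0J^T$ has trace norm $o(1)$.

7. *Conclusion.* The matrix $JM_0J^T$ satisfies (8), so $\tau(L)<0$ for small $s$. By lemma 6.1, $K$ has a negative principal minor on $\Gamma$.

   The objects of $\Gamma$ lie within $O(\sqrt{sN})=O(s^{1/3})$ of $z$, so they are interior points of $X$. Their number is $O(N^2)=O(s^{-2/3})$. By (2) their mutual dissimilarities are at least $cs/N>c_2s^{4/3}$. Lemma 3.2 gives the classes. q.e.d.

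**Corollary 6.1** Let $s^*(\delta)$ be the supremum of all $s'$ such that all classes with gap $\delta$ are separable at every width $s\le s'$. Under the conditions of theorem 6.1, for small $\delta$,

$$(\delta/C_1)^{3/4}\le s^*(\delta)\le(\delta/c_2)^{3/4}.$$

The left inequality is theorem 4.1 and the right one is theorem 6.1.

Theorem 6.1 is about small widths. For Bregman divergences a different argument covers every width, without analyticity. It lets objects coalesce, as in the flat limit of kernel interpolation [14].

**Theorem 6.2** Let $X$ satisfy condition 3.1. Let $D$ be given by (4), where $\varphi$ is $C^2$ with a positive definite Hessian near $X$. Fix any $s>0$. All classes with a positive gap are separable at width $s$ if and only if $n=1$ or $\varphi$ is quadratic on $X$.

Proof: Put $T=\nabla\varphi/s$. Up to positive factors depending on $x$ alone or on $y$ alone, $K(x,y)$ equals $e^{x\cdot T(y)}$.

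1. Quadratic $\varphi$ was treated in section 5. Let $n=1$. Finitely many points $y_1<\dots<y_m$ outside $\bar A\cup\bar B$ cut $X$ into intervals that alternately meet only A and only B. Choose objects $p_0<\dots<p_m$ of $A\cup B$, one in each interval. Some non-zero sum $\sum_ic_ie^{p_iw}$ vanishes at $w=T(y_1),\dots,T(y_m)$.

   By Descartes' rule, an exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes. So the $c_i$ are non-zero and alternate, and these zeros are simple and are the only ones. Give $c_m$ the sign of the class of $p_m$. As $T$ is increasing, the sum at $w=T(y)$ has the correct sign on all of $\bar A\cup\bar B$. Rational approximation of the weights gives (1).

2. Now let $n\ge2$ and let all classes be separable. By lemma 3.2, $K$ has no negative principal minor in the interior of $X$. Take any interior point as the origin, and subtract a linear function from $\varphi$ such that $T(0)=0$. Put $H=T'(0)$.

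3. Choose points $\xi_1,\dots,\xi_m$ on which interpolation by polynomials of degree less than $k$ is uniquely solvable. Consider the matrix $e^{x\cdot T(y)}$ on $\varepsilon\xi_1,\dots,\varepsilon\xi_m$ and two further interior points $p,p'$. Transform its first $m$ rows by the inverse Vandermonde matrix of the $\varepsilon\xi_i$. Transform its first $m$ columns by that of the points $T(\varepsilon\xi_i)=\varepsilon(H\xi_i+o(1))$.

   For small $\varepsilon>0$ the two Vandermonde determinants have the same sign, because $H$ is connected to $I$ through invertible matrices. So the transformed determinant is non-negative.

4. The transformations replace function values by coefficients of interpolating polynomials. They are exact on monomials of degree less than $k$. On a monomial of degree $l\ge k$ they give $O(C^l\varepsilon^{l-k+1})$, with constants depending on the $\xi_i$. So as $\varepsilon\to0$ they yield the Taylor coefficients of $e^{x\cdot y}=\sum_\alpha x^\alpha y^\alpha/\alpha!$.

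   The limiting upper block is $\operatorname{diag}(1/\alpha!)$. Its Schur complement has entries $E_k(x\cdot T(y))$ for $x,y\in\{p,p'\}$, where $E_k(w)=\sum_{l\ge k}w^l/l!$. Hence
$$E_k(p\cdot Tp)\,E_k(p'\cdot Tp')\ge E_k(p\cdot Tp')\,E_k(p'\cdot Tp).$$
We have $k!\,E_k(w)=w^k(1+o(1))$ and $x\cdot Tx\ge0$. Taking $k$-th roots for even $k\to\infty$ gives
$$(p\cdot Tp)(p'\cdot Tp')\ge(p\cdot Tp')(p'\cdot Tp).\tag{10}$$

5. Fix $p\ne0$ and $0<\lambda<1$. Put $W(p')=(p\cdot Tp)Tp'-(p\cdot Tp')Tp$. As $p\cdot W=0$, inequality (10) reads $(p'-\lambda p)\cdot W(p')\ge0$. Letting $p'$ approach $\lambda p$ from all directions gives $W(\lambda p)=0$. So $T(\lambda p)$ is parallel to $Tp$. The origin was arbitrary, so $T$ maps every interior segment into a line. Letting $\lambda\to0$ also shows that $Tp$ is parallel to $Hp$.

6. Choose linear coordinates in which $H=I$. The gradient of $\varphi$ is then radial. So $\varphi$ is constant on small spheres, and $Tp=\rho(|p|)p$ with $\rho>0$.

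   For small $r,t>0$ the images of $(r,-t,0,\dots)$, $(r,0,0,\dots)$ and $(r,t,0,\dots)$ are collinear. This forces $\rho(\sqrt{r^2+t^2})=\rho(r)$. Thus $\rho$ is constant near 0, and the Hessian is constant near the origin. As the origin was arbitrary, $\varphi$ is quadratic on $X$. q.e.d.

## 7 Discussion

The decision function of [1] can reach a zero error far outside the range in which it copies the nearest neighbour rule. For the usual asymmetric divergences between histograms with three or more bins, the guarantee ends at a width of order $\delta^{3/4}$. Beyond it there are non-overlapping classes on which errors remain for any training set. Positive prototype weights and class priors do not help, as the proof of lemma 3.2 applies to them unchanged. An added threshold, or weights of arbitrary sign, are not covered by that lemma.

Two questions remain open. Theorem 4.1 gives no bound on the number of prototypes, which may be much larger than for the nearest neighbour rule. Further, if $Q$ vanishes identically, as it does for symmetric measures, a width of order $\delta^{3/4}$ is sufficient but need not be the largest possible.
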